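# Sparse–Dense Transition and Load-Induced Synchrony in a Noise-Free Layered Associative Network of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered network of leaky integrate-and-fire neurons with Hebbian connections can transmit a stored pattern as a synchronous pulse packet. For finitely many patterns, Ishibashi, Hamaguchi and Okada found numerically that synchrony is promoted at pattern rate $F<1/2$ and suppressed at $F>1/2$. We analyze this network rigorously with $N$ neurons per layer and $\alpha N$ patterns. We assume that $\alpha$ is small, and that the neurons are noise-free and answer a synchronous volley with one spike. For $F$ bounded away from $0$ and at most $1/2+\alpha^{4/9}$, memories are retrieved through exponentially many layers, and an explicit quadratic equation gives the squared packet width to leading order. The width has order $\alpha^{1/2}$ for fixed $F<1/2$, order $\alpha^{1/4}$ at $F=1/2$, and order $(F-1/2)^{1/2}$ when $F-1/2\gg\alpha^{1/2}$. Slightly above $F=1/2$, crosstalk holds the packet together. A network storing two patterns splits a perfectly cued memory within $(\log N)^2$ layers, whereas a suitable extensive load preserves it for $e^{cN}$ layers. For a range of small timing differences between sublattices, we also find the sharp boundary between their growth and their decay.

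## 1. Introduction

Can many memories share one network and still be recalled with precise timing? A synfire chain [1] passes a volley of nearly simultaneous spikes, a pulse packet, from layer to layer. In a homogeneous chain a sufficiently strong packet sharpens as it travels [2, 3]. When Hebbian learning superposes many chains, every neuron also receives crosstalk from the chains that are not being recalled, and the survival of the packet is no longer clear.

Much is known for binary neurons, which have no spike times. Domany, Kinzel and Meir [4] solved the layered Hebbian network with extensively many patterns, and Newman [5] proved extensive storage in the Hopfield model. The capacity of superposed synfire chains has been estimated by binary reductions, mean-field approximations and simulations [6–8]. Yoshioka [9] analyzed the linear stability of spiking retrieval states for finitely many patterns. In Hebbian oscillator networks, exact binary patterns are typically unstable [10]. We know of no earlier proof that a Hebbian network of integrate-and-fire neurons retrieves extensively many patterns.

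The closest work is that of Ishibashi, Hamaguchi and Okada [11, 12]. They divided the neurons of a recalled pattern into two sublattices according to a second pattern. In their computations a timing difference between the sublattices shrinks for $F<1/2$, persists at $F=1/2$, and grows for $F>1/2$. They explained this by the sign of the coupling between the sublattices. Their Fokker–Planck method requires a bounded number of patterns, so they examined extensive load by simulating twenty layers.

In this paper we treat their network, without membrane noise, at small extensive load $\alpha$ and exponential depth. We prove retrieval for $F$ bounded away from $0$ and up to $1/2+\alpha^{4/9}$, and we determine the width of the packet across the transition at $F=1/2$. We also show that the picture obtained from two patterns reverses slightly above $1/2$: storing more memories restores synchrony. The reason is that, to third order, a timing distortion aligned with one stored pattern is damped by the distortions aligned with all the other patterns, but not by itself. Crosstalk keeps those other distortions alive. A different benefit of spurious overlaps, through reduced background activity, is reported in [13].

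Section 2 defines the network. Section 3 reduces its dynamics to a recursion for a vector of timing distortions. Section 4 contains the theorems: §4.1 treats the recall of one pattern, §4.2 a cue with a timing difference, and §4.3 networks with few patterns. Section 5 discusses the results and their limits.

## 2. Layered Associative Network

Each layer $l=0,1,2,\dots$ has $N$ neurons. The pattern bits $\xi_i^{l,\mu}\in\{0,1\}$, $\mu=1,\dots,p$, are independent with mean $F$. The connection from neuron $i$ of layer $l$ to neuron $j$ of layer $l+1$ is

$$J^l_{ij}=\frac1{F(1-F)N}\sum_{\mu=1}^p(\xi_j^{l+1,\mu}-F)(\xi_i^{l,\mu}-F).\tag{1}$$

A spike at time $0$ produces the current $a(t)=\beta te^{-\omega t}\mathbf 1_{t\ge0}$, with $\beta,\omega>0$. The output $y_i^l$ of a neuron is the sum of these currents over its spikes. The membrane potential starts at rest and obeys

$$\tau\dot V=-V+I,\qquad I_j^{l+1}=\frac1{1-F}\sum_iJ^l_{ij}\,y_i^l.\tag{2}$$

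The neuron fires when $V$ reaches $\theta>0$. After a refractory period $t_{\rm ref}>0$ it restarts from $V_{\rm reset}\le0$ and may fire again. This is the model of [12] with zero noise amplitude and with the potential measured from its equilibrium value.

Put $G(t)=\tau^{-1}e^{-t/\tau}\mathbf 1_{t\ge0}$, and let $\psi=G*a$ be the postsynaptic potential. We assume throughout:

**(H)** A neuron driven by the current $a$ fires exactly once, at a time $d$ with $\psi'(d)>0$.

This holds, for example, when $\beta$ is slightly above the least value that makes the neuron fire. The results involve the constants

$$\lambda=\frac F{1-F},\qquad T_0=\frac\theta{\psi'(d)},\qquad\gamma=\frac{\lambda^2T_0^2}F,\qquad k=-(\log\psi')''(d).\tag{3}$$

**Observables.** We recall pattern $1$, and call a neuron a *target* if its bit $\xi^1$ equals $1$. The targets with $\xi^2=1$ and with $\xi^2=0$ form the sublattices $(++)$ and $(+-)$. A neuron is *correct* if it is a target that fires exactly once, or a non-target that stays silent.

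Let $t_j$ be the first spike time of neuron $j$, with $t_j=\infty$ if it is silent. For a group $\mathcal G$ of neurons put

$$Q_{\mathcal G}(t)=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\min\{(t_j-t)^2,d^2\}.$$

The *centre* of the group is any minimizer of $Q_{\mathcal G}$. The *width* $w_l$ of layer $l$ is defined by $w_l^2=\min Q_{\rm targets}$. Its *lag* $\Delta_l$ is the centre of $(++)$ minus the centre of $(+-)$.

**Cues.** We prescribe the spikes of layer $0$ in one of two ways.

- In a *noisy cue*, each neuron fires at most once, within $[-\epsilon_2,\epsilon_2]$, and at most $\epsilon_2N$ neurons are incorrect. The cue may depend on $\xi^{0,1}$ and on independent randomness. Here $\epsilon_2>0$ is a small constant that does not depend on the load.
- In the *lag cue* of size $\Delta$, the sublattice $(+-)$ fires at time $0$, the sublattice $(++)$ fires at time $\Delta$, and nothing else fires. The case $\Delta=0$ is the *perfect cue*.

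**Conventions.** Except in §4.3, $p=\lfloor\alpha N\rfloor$ with $\alpha$ small, and $F\in[F_0,1-F_0]$ for a fixed $F_0\in(0,1/2)$. Unless stated otherwise, the constants $C,c,\epsilon_i$ depend only on $F_0$ and the neuron parameters. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-c_\alpha N}$ for large $N$, where $c_\alpha>0$ may also depend on $\alpha$. For a statement about one layer, the probability is conditional on the earlier layers and the bound is uniform in them. We write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, $|\cdot|$ for the Euclidean norm, and $|\cdot|_\infty$ for the maximum norm.

## 3. Timing-Vector Method

### 3.1 Response of one neuron

We normalize the potential near its threshold crossing:

$$\phi(s)=\frac{\psi(d+s)-\theta}{\psi'(d)}=s+\frac A2s^2+\frac B6s^3+O(s^4).$$

Then $k=A^2-B$. Its sign decides the nature of the transition.

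**Lemma 1.** $k>0$.

*Proof.* Put $\sigma=\omega-1/\tau$. Since $\psi'=G*a'$, we have $\psi'(t)=(\beta/\tau)e^{-t/\tau}f(t)$, where

$$f(t)=\int_0^t(1-\omega s)e^{-\sigma s}ds,\qquad f''(t)=(\sigma(\omega t-1)-\omega)e^{-\sigma t}.$$

Here $f(d)>0$, and we must show that $ff''<f'^2$ at $d$. If $f''(d)\le0$, this holds because $f'$ and $f''$ have no common zero. If $f''(d)>0$, then $\sigma\ne0$ and

$$f(t)=\sigma^{-2}\big[(\sigma(\omega t-1)+\omega)e^{-\sigma t}-1/\tau\big].$$

Hence $ff''<e^{-2\sigma d}\big((\omega d-1)^2-\omega^2/\sigma^2\big)<f'^2$ at $d$. ∎

Let $\Phi(I)$ be the output of a neuron with input $I$.

**Lemma 2.**

(i) $\|\Phi(I)\|\le C\|I\|$ for every input.

(ii) There is $\epsilon_0>0$ with the following properties. If $\|I-a\|\le\epsilon_0$, the neuron fires exactly once, at a time $t$ with $(G*I)(t)=\theta$ and $|t-d|\le C\|I-a\|$. If $I$ is within $\epsilon_0$ of a nonpositive function, the neuron is silent.

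*Proof.* (i) Since $V_{\rm reset}\le0$, Cauchy–Schwarz shows that each spike requires $\int I^2\ge\theta^2/\|G\|^2$ over the time since the last restart. There are therefore at most $C\|I\|^2$ spikes. They are at least $t_{\rm ref}$ apart and the autocorrelation of $a$ decays exponentially, so $\|\Phi(I)\|^2$ is at most $C$ times their number.

(ii) We have $\sup|G*f|\le\|G\|\,\|f\|$. This gives the statement about silence. Together with $\psi'(d)>0$, it also gives the bound on the first spike time. Measured from the end of the refractory period, the later potential differs from that under the input $a$ by at most $\|G\|(\|I-a\|+\|a'\|\,|t-d|)$. Under the input $a$, the later potential never reaches $\theta$ and tends to $0$, so its supremum is below $\theta$. Thus there is no second spike if $\epsilon_0$ is small. ∎

### 3.2 Order parameters

For each neuron define

$$\chi=\frac{\xi^1-F}{1-F}\in\{1,-\lambda\},\qquad\eta=\Big(\frac{\xi^\mu-F}{\sqrt{F(1-F)}}\Big)_{\mu=2}^p.$$

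Equations (1) and (2) become

$$I_j=\chi_jS+\eta_j\cdot M,\qquad S=\frac1{FN}\sum_i\chi_iy_i,\qquad M=\frac\lambda{FN}\sum_i\eta_iy_i,\tag{4}$$

where $i$ runs over the preceding layer. We call the pair $(S,M)$, signal and crosstalk, the *drive* of the layer. As in [4], we use the fact that the bits of a layer are independent of its drive. The symbol $\mathbb E$ denotes the average over the bits of one neuron with the drive fixed.

We use four standard facts.

**(P1)** If $Z_i$ are independent centred vectors in a Hilbert space with $\|Z_i\|\le b_i$, then $\mathbb P(\|\sum Z_i\|>t)\le2\exp(-t^2/(2\sum b_i^2))$ [14, Theorem 3.5].

**(P2)** A sum of $m$ independent variables with bounded sub-exponential norms deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/m,t\})$ [15, Theorem 2.8.1].

**(P3)** For $p\le N$, the matrix $(\eta_j^\mu)$ has operator norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [15, Theorem 4.4.5]. On this event, $\|N^{-1}\sum_j\eta_jY_j\|^2\le CN^{-1}\sum_j\|Y_j\|^2$ for all $Y_j$ in any Hilbert space. The corresponding bound for means is Bessel's inequality, $|\mathbb E[\eta f]|^2\le\mathbb Ef^2$.

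**(P4)** For a function $f$ of $\eta$ with $|f|\le1$, put

$$W[f]=\frac1{FN}\sum_j\xi^1_j\eta_jf(\eta_j)-\mathbb E[\eta f].$$

Each projection on a fixed unit vector is an average of independent centred sub-Gaussian variables. It exceeds $t$ in modulus with probability at most $2e^{-cNt^2}$. A $\frac12$-net of at most $5^p$ points gives $|W[f]|\le C\sqrt\alpha$ w.o.p. Given the target set, the coordinates of $W[1]$ are independent, so (P2) gives $|W[1]|^2=\alpha/F+O(\alpha^2)$ w.o.p.

A few neurons will fire at wrong times or several times, and we can control their contribution only in $L^2$. The main part of the drive is smooth near the crossing time. To record this, let

$$\|f\|_*^2=\|f\|^2+\|f\|^2_{H^4([d/2,3d/2])}.$$

The identity $\tau(G*f)'=f-G*f$ and Sobolev embedding give $\|G*f\|_{C^4([d/2,3d/2])}\le C\|f\|_*$. Also $\|a(\cdot-s)-a\|_*\le C|s|$ for $|s|\le d/4$.

We work at a scale $r\in[\sqrt\alpha,r_0]$, where $r_0$ is a small constant. Put

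$$L=\log(1/r),\qquad\rho=\sqrt\alpha+r^2\le2r.$$

The symbol $\tilde O(x)$ denotes a number or vector of norm at most $CL^Cx$. Let $\epsilon_1$ be a small constant; $r_0$ and $\epsilon_2$ are chosen after it.

**Definition.** A drive is *$r$-good* if, for a suitable origin of time, $S=S^\circ+S^\dagger$ and $M=M^\circ+M^\dagger$ with

$$\|S^\circ-a\|_*\le\epsilon_1,\quad(G*S^\circ)(d)=\theta,\quad\|M^\circ\|_*\le rL,\quad\|S^\dagger\|+\|M^\dagger\|\le r^{10}.$$

With $P=G*S^\circ$, put

$$\pi(s)=\frac{P(d+s)-\theta}{P'(d)},\qquad\zeta(s)=-\frac{(G*M^\circ)(d+s)}{P'(d)}.$$

The *timing vector* is $z=\zeta(0)$, with coordinates $z_2,\dots,z_p$. The drive is *settled* if

$$\pi''(0)-A,\qquad\pi'''(0)-B,\qquad\zeta'(0)-Az,\qquad\zeta''(0)-Bz$$

are all $\tilde O(\rho)$.

Lemma 4 will derive settledness of the next drive from goodness of the present one. The hidden constants therefore do not grow with depth.

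### 3.3 Passage through one layer

**Lemma 3.** Let the drive be $r$-good. There is a set $\mathcal R$ with $\mathbb P(\eta\notin\mathcal R)\le Ce^{-cL^2}$ such that every neuron with $\eta\in\mathcal R$ is correct. A target with $\eta\in\mathcal R$ fires at time $d+u(\eta)$, where

$$u=X+\tilde O(r^2),\qquad X=\eta\cdot z=\tilde O(r).\tag{5}$$

If the drive is settled, then on $\mathcal R$ we also have $Y=\eta\cdot(\zeta'(0)-Az)=\tilde O(\rho)$ and

$$u=X+\frac A2X^2+XY+\frac B3X^3+\tilde O(\rho r^2).\tag{6}$$

*Proof.* Consider the five objects $M^\circ$ (in the norm $\|\cdot\|_*$), $M^\dagger$, $z$, $\zeta'(0)-Az$ and $\zeta''(0)-Bz$. Let $\mathcal R$ be the event that pairing each of them with $\eta$ gives a result whose norm is at most $L$ times its own. The probability bound follows from (P1).

On $\mathcal R$, the input is within $\epsilon_0$ of $a$ for a target and within $\epsilon_0$ of $-\lambda a$ for a non-target. By Lemma 2 the neuron is correct. For a target, $|u|\le C\epsilon_1$ and

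$$\pi(u)=\eta\cdot\zeta(u)+\tilde O(r^{10}).$$

In this range $|\pi(u)|\ge|u|/2$, while $\eta\cdot\zeta$ and its first four derivatives are $\tilde O(r)$. Hence $u=\tilde O(r)$, and a first-order expansion gives (5).

For a settled drive, a third-order expansion gives

$$u-X=A\Big(Xu-\frac{u^2}2\Big)+Yu+B\Big(\frac{Xu^2}2-\frac{u^3}6\Big)+\tilde O(\rho r^2).$$

Since $Xu-u^2/2=X^2/2-(u-X)^2/2$, substituting (5) gives (6). ∎

**Lemma 4.** Let the drive of a layer be $r$-good, with $|z|\le r\sqrt L$. The following hold w.o.p.

(a) At most $r^{10}N$ neurons of the layer are incorrect. Its squared width is $|z|^2+\tilde O(r^3)$, and its lag is $z_2/\sqrt{F(1-F)}+\tilde O(r^2)$.

(b) The drive of the next layer is $r$-good and settled. Its timing vector is $z^+=\bar z+n$, where

$$\bar z=\lambda z+\tilde O(r^2),\qquad|n|^2=\gamma\alpha(1+\tilde O(r)),\qquad|n|_\infty+|n\cdot\bar z|\le r^{10}.\tag{7}$$

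(c) If the incoming drive is settled, then

$$\bar z=\mathcal F(z)+\tilde O\big((\rho+|\lambda-1|)r^2\big),\qquad\mathcal F(z)_\mu=\big(\lambda-k|z|^2+kz_\mu^2\big)z_\mu.\tag{8}$$

*Proof.* Set $u=0$ outside $\mathcal R$. The probability of $\mathcal R^c$ is smaller than any power of $r$. By Cauchy–Schwarz and (P1), the expansions (5) and (6) therefore hold in mean square over all $\eta$.

*Part (a).* By (5), $\mathbb Eu=\tilde O(r^2)$ and $\mathbb Eu^2=|z|^2+\tilde O(r^3)$. The conditional means of $u$ given $\xi^2=1$ and $\xi^2=0$ differ by $z_2/\sqrt{F(1-F)}+\tilde O(r^2)$. By (P1), the corresponding empirical moments, and the fraction of neurons outside $\mathcal R$, are within $r^{11}$ of their means w.o.p.

For the targets and for either sublattice, $Q_{\mathcal G}(t)$ equals the group average of $(d+u_j-t)^2$ up to $O(r^{10})$ when $|t-d|\le d/2$. For other $t$ it is at least $c$. Its minimum is thus the variance up to $O(r^{10})$, and every minimizer is the mean up to $O(r^5)$. This proves (a).

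*The next drive is good.* Since $\mathbb E\phi(-u)=\tilde O(r^2)$ and $\phi'(0)=1$, the equation $\mathbb E\phi(s-u)=0$ has a root $s=\tilde O(r^2)$. Move the origin of time to $d+s$, put $\tilde u=u-s$, and define

$$S^{\circ+}=\mathbb E\,a(\cdot-\tilde u),\qquad M^{\circ+}=\frac\lambda{FN}\sum_j\xi_j^1\eta_j\,a(\cdot-\tilde u_j).$$

Then $(G*S^{\circ+})(d)=\theta$ and $\|S^{\circ+}-a\|_*=\tilde O(r)$. Writing $a(\cdot-\tilde u_j)=a+(a(\cdot-\tilde u_j)-a)$, and using (P3) and (P4), we get

$$\|M^{\circ+}\|_*\le C\sqrt\alpha+C\Big(\frac1N\sum_j\tilde u_j^2\Big)^{1/2}\le Cr\sqrt L\le rL.$$

To bound the remainders, put $D_j=y_j-\xi_j^1a(\cdot-\tilde u_j)$. This vanishes when $\eta_j\in\mathcal R$, and Lemma 2(i) gives $\|D_j\|^2\le C(1+\|\eta_j\cdot M\|^2)$. The variables $\|D_j\|^2$ are therefore independent and sub-exponential, with mean smaller than any power of $r$. By (P2), their average is at most $r^{22}$ w.o.p. By (P3) and Cauchy–Schwarz, the $D_j$ contribute $O(r^{11})$ to the new $M$ and $S$. Finally, (P1) shows that $(FN)^{-1}\sum_j\xi_j^1a(\cdot-\tilde u_j)$ is within $r^{11}$ of $S^{\circ+}$ w.o.p.

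*The next drive is settled.* Since $\mathbb E\tilde u=\tilde O(r^2)$, the first three derivatives of $G*S^{\circ+}$ at $d$ equal those of $\psi$ up to $\tilde O(r^2)$. This gives the two conditions on $\pi^+$.

Put $g=\lambda(FN)^{-1}\sum_j\xi^1_j\eta_j\tilde u_j$. For $m=0,1,2$, expand $\psi^{(m)}(d-\tilde u_j)$ to first order in $\tilde u_j$. Bound the constant term by (P4) and the remainder by (P3). The result is

$$(\zeta^+)^{(m)}(0)=\phi^{(m+1)}(0)\,g+\tilde O(\rho),$$

which gives the two conditions on $\zeta^+$.

*The next timing vector.* Put $q=\mathbb E\phi'(-\tilde u)=1+\tilde O(r^2)$. By definition, $z^+=\bar z+n$ with

$$\bar z=-\frac\lambda q\,\mathbb E[\eta\,\phi(-\tilde u)],\qquad n=-\frac\lambda q\big(T_0W[1]+W[\phi(-\tilde u)]\big).\tag{9}$$

Equation (5) and Bessel's inequality give the first claim of (7). By (P4), $|W[\phi(-\tilde u)]|=\tilde O(r\sqrt\alpha)$, which gives the second. The vector $\bar z$ is determined by the incoming drive. The third claim follows by applying (P4) to its direction and to each coordinate direction.

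*Part (c).* Insert (6) into $-\phi(-u)=u-Au^2/2+Bu^3/6+\tilde O(r^4)$. The terms in $X^2$ cancel, leaving

$$-\phi(-u)=X+XY-\frac k2X^3+\tilde O(\rho r^2).\tag{10}$$

It follows that $s=\tilde O(\rho r)$, and hence $\phi(-\tilde u)=\phi(-u)+s+\tilde O(\rho r^2)$. By (6), $\mathbb E\tilde u=\frac A2|z|^2+\tilde O(\rho r)$. Therefore

$$q=1-A\,\mathbb E\tilde u+\frac B2\,\mathbb E\tilde u^2+\tilde O(r^3)=1-\frac k2|z|^2+\tilde O(\rho r).$$

Each coordinate of $\eta$ has third moment $m_3=(1-\lambda)/\sqrt\lambda$ and fourth moment $1+m_3^2$. By independence,

$$|\mathbb E[\eta XY]|=\tilde O(|m_3|\rho r),\qquad\mathbb E[\eta^\mu X^3]=3|z|^2z_\mu+(m_3^2-2)z_\mu^3.$$

Substitute these expressions and (10) into (9), using Bessel's inequality for the error. The cubic terms are

$$\tfrac k2|z|^2z_\mu-\tfrac k2\big(3|z|^2z_\mu-2z_\mu^3\big)=-k\big(|z|^2-z_\mu^2\big)z_\mu,$$

up to a vector of size $\tilde O(|\lambda-1|r^3)$. This proves (8). ∎

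In (8), every coordinate has the linear multiplier $\lambda$, which crosses $1$ at $F=1/2$. The cubic damping of $z_\mu$ is $k(|z|^2-z_\mu^2)$, so it disappears when $z$ concentrates on one pattern. We next show that an extensive load prevents this concentration.

### 3.4 Spreading over the patterns

In the next lemma we suppose that

$$r\le C\alpha^{2/9},\qquad(\rho+|\lambda-1|)r^2\le C\alpha^{8/9}.\tag{11}$$

Then $L\asymp\log(1/\alpha)$. Split $z=x\mathbf e_2+\tilde z$ in one of two ways, the same at all layers: either $x=0$ or $x=z_2$. Put $v=|\tilde z|^2$. We call the drive *spread* if $|\tilde z|_\infty^2\le\alpha^{1/6}v$.

**Lemma 5.** Assume (11). Let a drive be $r$-good, settled and spread, with $|z|\le r\sqrt L$. Then w.o.p. the next drive is $r$-good, settled and spread, and

$$v^+=(\lambda-kv-kx^2)^2v+\gamma\alpha+\tilde O(\alpha^{19/18}).\tag{12}$$

With the choice $x=z_2$, we also have

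$$x^+=(\lambda-kv)x+\tilde O(\alpha^{8/9}).\tag{13}$$

*Proof.* Equation (13) is the coordinate $\mu=2$ of (8), together with $|n|_\infty\le r^{10}$.

Put $g=\lambda-k|z|^2>0$ and $b=|\tilde z|_\infty$. On the coordinates that make up $\tilde z$, the vector $\bar z$ equals $g\tilde z+k(\tilde z_\mu^3)_\mu+\tilde O(\alpha^{8/9})$. By (7),

$$v^+=g^2v+\gamma\alpha+\tilde O\big(b^2v+r\alpha^{8/9}+r^{10}\big).$$

Since $b^2v\le\alpha^{1/6}v^2=\tilde O(\alpha^{19/18})$ and $r\alpha^{8/9}\le C\alpha^{10/9}$, this is (12).

Likewise, $b^+\le gb+kb^3+\tilde O(\alpha^{8/9})$. Squaring, and using $b\le\alpha^{1/12}\sqrt v$, gives

$$\alpha^{-1/6}(b^+)^2\le g^2v+\tilde O(\alpha^{37/36}).$$

For small $\alpha$ the right side is at most $v^+$, because of the term $\gamma\alpha$ in (12). ∎

**Lemma 6.** The following hold w.o.p.

(i) For a noisy cue, the drive of layer $1$ is $\sqrt\alpha$-good with $|z|\le C\sqrt\alpha$. The drive of layer $2$ is $\sqrt\alpha$-good and settled, with $c\alpha\le|z|^2\le C\alpha$. It is spread with the choice $x=0$.

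(ii) For a lag cue with $\Delta\le r=\alpha^{2/9}$, the drive of layer $1$ is $r$-good, settled, and spread with the choice $x=z_2$. It has $x=\lambda\sqrt{F(1-F)}\,\Delta+\tilde O(r^2)$ and $v\asymp\alpha$.

*Proof.* (i) W.o.p. $\|S-a\|_*\le C\epsilon_2$. A time shift of size $O(\epsilon_2)$ makes $(G*S)(d)=\theta$ and preserves a bound of this form. Take $S^\circ=S$ and $M^\circ=M$. Given the cue and $\xi^{0,1}$, the variables $N\|M_\mu\|_*^2$ are independent, and by (P1) they have bounded sub-exponential norms. Hence $\|M\|_*\le C\sqrt\alpha$ and $\max_\mu\|M_\mu\|_*\le\alpha$ w.o.p. Lemma 4(b) with $r=\sqrt\alpha$ now gives $|z|^2\asymp\alpha$ and $|z|_\infty=\tilde O(\alpha)$ for layer $2$.

(ii) Up to a time shift, the targets of layer $0$ fire at $u=\eta\cdot z$ with $z=\sqrt{F(1-F)}\,\Delta\,\mathbf e_2$. The proof of Lemma 4(b) applies to this $u$, with all $D_j=0$. In (9), $\bar z_\mu=0$ for $\mu\ge3$, because $u$ is independent of $\eta^\mu$. The claims follow from (7). ∎

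## 4. Results

### 4.1 Activation of a single pattern

We first ask whether a memory survives among extensively many others, and how synchronous it remains. Let $v_*$ be the positive root of

$$2kv_*^2+(1-\lambda^2)v_*=\gamma\alpha.\tag{14}$$

**Theorem 1.** Assume (H) and fix $F_0\in(0,1/2)$. There is $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, $F_0\le F\le\frac12+\alpha^{4/9}$ and $p=\lfloor\alpha N\rfloor$. Then there is $c_\alpha>0$ such that, for any noisy cue, w.o.p.:

(i) every layer $1\le l\le e^{c_\alpha N}$ has at most $\alpha^2N$ incorrect neurons and satisfies $w_l^2\le Cv_*$;

(ii) every layer $1/\alpha\le l\le e^{c_\alpha N}$ satisfies $|w_l^2/v_*-1|\le\alpha^{1/20}$.

*Proof.* Put $\delta=\lambda-1$. Equation (14) and Lemma 1 give

$$v_*\asymp\frac\alpha{|\delta|+\sqrt\alpha}\quad(\delta\le0),\qquad v_*\asymp\delta+\sqrt\alpha\quad(\delta\ge0).$$

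Hence $c\alpha\le v_*\le C\alpha^{4/9}$, and $r=\sqrt{\alpha+v_*}$ satisfies (11).

Take $x=0$. Lemma 6(i) supplies the hypotheses of Lemma 5 at layer $2$. They remain valid at the larger scale $r$, since the two logarithms are comparable. As long as $v\le r^2L$, equation (12) gives

$$v^+=\lambda^2v-2kv^2+\gamma\alpha+\tilde O(\alpha^{19/18}),$$

because $|\delta|v^2+v^3=\tilde O(\alpha^{4/3})$. Subtracting (14), we obtain

$$v^+-v_*=\big(\lambda^2-2k(v+v_*)\big)(v-v_*)+\tilde O(\alpha^{19/18}).$$

The multiplier is positive for small $\alpha$, and by (14) it equals $1-\gamma\alpha/v_*-2kv$. Therefore

$$|v_l-v_*|\le(1-\gamma\alpha/v_*)^{l-2}\,|v_2-v_*|+\tilde O(\alpha^{1/18})\,v_*.\tag{15}$$

In particular $v_l\le Cv_*\le r^2L$, so the induction continues. For $l\ge1/\alpha$, the first term of (15) is at most $Cv_*\exp(-c\alpha^{-4/9})$. Lemma 4(a) converts these bounds into (i) and (ii); for layer $1$ we use it at the scale $\sqrt\alpha$.

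Each step fails with exponentially small conditional probability. A union bound covers $e^{c_\alpha N}$ layers if $c_\alpha$ is small enough. ∎

By symmetry and a further union bound, the conclusion holds for all $p$ patterns at once, each presented with its own cue. The storage capacity is thus extensive for every $F\le1/2$ and for an interval of $F$ above $1/2$. As $\alpha\to0$, equation (14) gives

$$v_*\sim\begin{cases}\dfrac F{1-2F}\,T_0^2\,\alpha,&F<\frac12\text{ fixed},\\[2ex]T_0\sqrt{\alpha/k},&F=\frac12,\\[1ex]\dfrac4k\Big(F-\dfrac12\Big),&\sqrt\alpha\ll F-\frac12\le\alpha^{4/9}.\end{cases}\tag{16}$$

In the last regime the width does not depend on the load to leading order. The next theorem shows that lowering a positive load never makes a dense network sharply synchronous.

**Theorem 2.** Assume (H) and fix any $F\in(1/2,1)$. There are $w_F,C_F>0$ such that, for all sufficiently small $\alpha>0$ and any noisy cue, w.o.p. some layer $l\le C_F\log(1/\alpha)$ has $w_l\ge w_F$.

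*Proof.* At layer $2$ we have $|z|\asymp\sqrt\alpha$. At each layer from then on, apply Lemma 4 with $r=\max\{\sqrt\alpha,|z|\}\le C|z|$. Since $\lambda>1$, equation (7) gives a constant $r_F>0$, independent of $\alpha$, such that

$$\tfrac12(1+\lambda)|z|\le|z^+|\le Cr\qquad\text{whenever }r\le r_F.$$

The scales increase, so each drive is good at the scale used for it. Within $O(\log(1/\alpha))$ layers we reach $r_F\le|z|\le Cr_F$. If $r_F$ is small enough, Lemma 4(a) gives width at least $r_F/2$ at that layer. ∎

Thus, for fixed $F$ and with $N\to\infty$ first, the width tends to zero with $\alpha$ uniformly along the chain exactly when $F\le1/2$.

### 4.2 Activation with a timing difference

We now consider the experiment of [12] in which the two sublattices are cued at different times. With finitely many patterns, the boundary between growth and decay of the lag is $F=1/2$. For the lags in the next theorem, an extensive load moves the boundary to

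$$F_c=\frac12+(1+o(1))\,\frac{\alpha T_0^2}{\Delta^2}.$$

**Theorem 3.** Assume (H). Fix $\nu\in(2/9,1/4)$ and $\kappa\ge0$ with $\kappa\ne1$. Use the lag cue of size $\Delta=\alpha^\nu$, and let $F=\frac12+\kappa\alpha T_0^2/\Delta^2$. For all sufficiently small $\alpha$, the following hold w.o.p.

(i) If $\kappa<1$, every layer $1/\alpha\le l\le e^{c_\alpha N}$ has at most $\alpha^2N$ incorrect neurons and satisfies

$$|\Delta_l|\le\alpha^{1/3}\ll\Delta,\qquad|w_l^2/v_*-1|\le\alpha^{1/20}.$$

(ii) If $\kappa>1$, some layer $l\le1/\alpha$ has $\Delta_l\ge\alpha^{2/9}\gg\Delta$.

*Proof.* Constants may depend on $\nu$ and $\kappa$, and $o(1)$ refers to $\alpha\to0$. Take $r=\alpha^{2/9}$ and $x=z_2$, and write $\delta=\lambda-1$. Then (11) holds. By Lemma 6(ii), layer $1$ has $x_1=(1+o(1))\Delta/2$ and $v_1\asymp\alpha$. Put

$$U=\frac{\gamma\alpha}{2kx_1^2}\asymp\alpha^{1-2\nu}.$$

Then $\alpha\ll U\ll\sqrt\alpha\ll x_1^2$. Since $\gamma\to2T_0^2$ and $\delta=(4+o(1))(F-\frac12)$, we have $\delta=(\kappa+o(1))kU$. Equations (12) and (13) become

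$$\begin{aligned}x^+&=(1+\delta-kv)x+\tilde O(\alpha^{8/9}),\\v^+&=v+2v(\delta-kv-kx^2)+2kx_1^2U(1+o(1)).\end{aligned}\tag{17}$$

Apart from its error term, the second right side is increasing in $v$. Since $\delta\le\sqrt\alpha$, it keeps $v\le C\sqrt\alpha$. Lemma 5 therefore remains applicable as long as $|x|\le2r$.

*Case $\kappa<1$.* Choose $\kappa'\in(\kappa,1)$ and $\epsilon>0$ with $\kappa'(1+\epsilon)^2<1$. Suppose that $|x|\le(1+\epsilon)x_1$. If $v\le\kappa'U$, then (17) gives $v^+\ge v+c\alpha$. If $v\ge\kappa'U$, monotonicity gives $v^+\ge\kappa'U$. Hence $v$ passes $\kappa'U$ within $O(x_1^{-2})$ layers and stays above it.

During those layers $|x|$ increases by at most

$$O(x_1^{-2})\big(\delta x_1+\tilde O(\alpha^{8/9})\big)=o(x_1),$$

because $\delta\ll x_1^2$ and $3\nu<8/9$. Afterwards,

$$|x^+|\le(1-cU)|x|+\tilde O(\alpha^{8/9}).$$

So $|x|$ never exceeds $(1+\epsilon)x_1$. After $O(L/U)=o(1/\alpha)$ further layers it stays below $\tilde O(\alpha^{2\nu-1/9})=o(\alpha^{1/3})$. From then on the term $x^2v=O(\alpha^{7/6})$ is absorbed in the error of (12), and the argument for (15) applies. Lemma 4(a) and a union bound give (i).

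*Case $\kappa>1$.* Choose $\kappa'\in(1,\kappa)$. Suppose that $x_1\le x\le r$ and $v\le\kappa'U$, as holds at layer $1$. Then (17) gives $v^+\le\kappa'U$. It also gives $x^+\ge(1+cU)x$, because $Ux_1\asymp\alpha^{1-\nu}$ dominates the error. Thus $x$ enters $[r,2r]$ within $O(L/U)$ layers, and Lemma 4(a) gives (ii). ∎

The case $\kappa=0$ is the conventional rate $F=1/2$. There the two sublattices do not interact when only two patterns are stored [11, 12]. By Theorem 3, the crosstalk of an extensive load pulls them together.

### 4.3 Few stored patterns

Finally we show that the load is needed: with few patterns, a slightly dense network splits a memory into separate volleys. Fix $T>0$ such that

$$\psi(d+s)>\psi(d-s)\qquad\text{for }0<s\le T.\tag{18}$$

Every small $T$ has this property. If $\psi(2d)\ge\theta$, every $T$ has it, because $\psi$ is unimodal.

**Theorem 4.** Assume (H) and (18). There is $F_1>1/2$ such that the following hold for each $F\in(1/2,F_1)$, with probability tending to $1$ as $N\to\infty$.

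(i) For $p=2$ and the perfect cue, some layer $l\le(\log N)^2$ has $|\Delta_l|>T$.

(ii) For a lag cue of any fixed size $\Delta\in(0,T]$, and any $p$ with $2\le p\le\alpha_-N$, we have $\Delta_l>T$. Here $\alpha_->0$ and $l$ depend on $F$, $\Delta$ and $T$, but not on $N$ or $p$.

*Proof.* Put $h=2F-1$, and first let $p=2$. Suppose that in some layer $(+-)$ fires at time $0$, $(++)$ fires at time $\Delta$, and nothing else fires. Let $b=(b_0,b_1)$ be the sizes of these two sublattices divided by their means. As in [12], equation (4) gives

$$I_{++}=(1+h)b_1a(\cdot-\Delta)-hb_0a,\qquad I_{+-}=(1+\lambda h)b_0a-\lambda hb_1a(\cdot-\Delta).$$

The inputs to the non-targets are within $O(h)$ of nonpositive functions. If $h$ and $|b-\mathbf1|$ are small, Lemma 2 shows that the next layer has the same form. Its firing times $\Delta+d+u_1$ and $d+u_0$ satisfy

$$\begin{aligned}(1+h)b_1\psi(d+u_1)-hb_0\psi(d+u_1+\Delta)&=\theta,\\(1+\lambda h)b_0\psi(d+u_0)-\lambda hb_1\psi(d+u_0-\Delta)&=\theta.\end{aligned}$$

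The new lag is $\Lambda(\Delta,b)=\Delta+u_1-u_0$. By the implicit function theorem, $\partial\Lambda/\partial b_0$ is close to $T_0$ and $\partial\Lambda/\partial b_1$ is close to $-T_0$. At $b=\mathbf 1$, both $u_0$ and $u_1$ are $O(h|\Delta|)$, and

$$\Lambda(\Delta,\mathbf1)=\Delta+h\,\frac{\psi(d+\Delta)-\psi(d-\Delta)}{\psi'(d)}+O(h^2|\Delta|).$$

By (18) and $\psi'(d)>0$, for each small $h>0$ there is $c_1>0$ such that

$$\Lambda(\Delta,\mathbf1)/\Delta\ge1+2c_1\qquad(0<|\Delta|\le T).\tag{19}$$

(i) The vectors $b$ of different layers are independent. They satisfy $\mathbb E|b-\mathbf1|\le CN^{-1/2}$, and $\sqrt N(b-\mathbf1)$ has a nondegenerate Gaussian limit. Except with exponentially small probability, they are close to $\mathbf 1$ in all of the first $(\log N)^2$ layers.

Fix a large $K$. Whatever the current lag in $[-T,T]$, with probability at least $c_K>0$ the fluctuation of $b$ pushes it away from zero far enough that the next lag has modulus at least $KN^{-1/2}$.

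By Markov's inequality and a geometric sum, for large $K$ the following then has probability at least $1/2$: for every $m\ge1$, the $m$th subsequent fluctuation changes $\Lambda$ by at most $c_1(1+c_1)^{m-1}KN^{-1/2}$. On this event, (19) shows by induction that the modulus of the lag is at least $(1+c_1)^mKN^{-1/2}$ until it exceeds $T$.

Each block of $O(\log N)$ layers therefore produces a lag beyond $T$ with conditional probability bounded below. The number of blocks tends to infinity, which proves (i).

(ii) Iterate $\Lambda(\cdot,\mathbf1)$ from $\Delta$. By (19), the lag first exceeds $T$ at some finite layer $l$. This ideal solution assigns to each neuron an input $I_j^0$ and an output $y_j^0$, depending only on its bits $\xi^1$ and $\xi^2$. For every input $I$,

$$\|\Phi(I)-y_j^0\|\le C\|I-I_j^0\|.$$

For $I$ near $I_j^0$, this follows from Lemma 2(ii), since for a target $G*I_j^0$ crosses the threshold with slope close to $\psi'(d)$. For other $I$, it follows from Lemma 2(i).

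Let $D_m^2=N^{-1}\sum_j\|y_j-y_j^0\|^2$ in layer $m$, so that $D_0=0$. By (P3), the connection matrices have bounded operator norms. The current that $y^0$ sends through patterns $1$ and $2$ is $I^0+o(1)$, by the law of large numbers. The current that it sends through the other patterns has root mean square at most $C\sqrt{\alpha_-}$. Indeed, $y^0$ is independent of those patterns, so (P1) and (P2) bound their crosstalk as in Lemma 6(i), and (P3) then bounds the currents.

The root mean square input error in layer $m+1$ is thus at most $C(D_m+\sqrt{\alpha_-})$, and $D_{m+1}$ obeys a bound of the same form. In layer $l$ the input error is at most $C^l\sqrt{\alpha_-}$. Take $\alpha_-$ small. By Chebyshev's inequality, all but an arbitrarily small fraction of each sublattice then fires arbitrarily close to its ideal time. Hence $\Delta_l>T$. ∎

These theorems give two direct comparisons at any fixed $F$ slightly above $1/2$.

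- With the perfect cue, a network storing two patterns develops a lag beyond $T$ within $(\log N)^2$ layers. At load $\alpha=(F-\frac12)^2$, Theorem 1 keeps the same memory within width $O(\sqrt{F-1/2})$ for exponentially many layers.
- Choose $\alpha$ and $\Delta$ as in Theorem 3 with $\kappa=1/2$. This lag cue is pulled together at load $\alpha$, but it is driven more than $T$ apart at every sufficiently small load.

## 5. Summary and Discussion

We have proved that the noise-free layered network of integrate-and-fire neurons, under (H) and at small load, retrieves extensively many memories through exponentially many layers for pattern rates up to slightly above $1/2$. The contrast between sparse and dense coding observed in [12] is a continuous transition at $F=1/2$, described by (14) and (16). The neuron enters this description only through the time $T_0$ and the curvature $k$. Lemma 1 shows that $k$ has the stabilizing sign for all membrane and synaptic time constants.

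Crosstalk has two effects. In a sparse network it broadens the packet. In a slightly dense network it also distributes the timing distortion over many patterns, whose contributions then damp one another. This second effect cannot be seen in an analysis that follows only two patterns.

Several questions remain open. We have not included membrane noise, and we have not determined the largest admissible load or the fate of the packet for $F$ well above $1/2$. The exponent $4/9$ comes from our error estimates and need not be optimal. In Theorem 3(ii) the lag is followed only up to $\alpha^{2/9}$, and splitting from the perfect cue is proved only for $p=2$. It would be interesting to find how fast $p$ must grow with $N$ for a slightly dense network to keep its memories synchronous.
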